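# The Minimax Cost of PAC Best Arm Identification Under a Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

In $(\epsilon,\delta)$-PAC best arm identification under a deadline, an $\epsilon$-optimal arm must be found among $n$ arms in $T$ rounds of parallel pulls. Thananjeyan et al. (2021) showed that $O(\epsilon^{-2/T}\log(nT/\delta))\,H(\nu)$ pulls suffice with probability $1-\delta$, where $H(\nu)$ is the gap complexity of the instance. They bounded the ratio to $H(\nu)$ from below only for two arms, with either two rounds or prescribed batch sizes. We determine the optimal ratio up to absolute constants for all $n$, $T$, $\epsilon$ and all $\delta\le(10T)^{-2}$. It is given by an explicit scalar recursion. A new algorithm attains it, and the lower bound covers all adaptive randomized algorithms. For $T\ge2$, the earlier ratio has optimal order exactly when $\log n=O(\epsilon^{-2/T}\log(1/\delta))$. We also determine the optimal ratio for the expected cost, for fixed $T\ge2$ and under a mild bound on $n$. For fixed $n$ it has order $\log(1/\delta)+(\log(1/\delta)/\epsilon)^{2/T}$, which algorithms with prescribed batch sizes cannot attain when $T\ge3$.

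## 1 Introduction

Best arm identification (BAI) is the task of finding an arm of nearly maximal mean in a bandit model $\nu=(\nu_1,\dots,\nu_n)$ from few samples. In clinical trials and cloud experiments, many samples can be drawn at once, but each is paid for and there is time for only a few rounds. Following Thananjeyan et al. [13], we fix a deadline of $T$ rounds and minimize the number of pulls.

Let $*$ be an arm with the largest mean $\mu_*$. Put $\Delta_i=\mu_*-\mu_i$ for $i\ne *$, and $\Delta_*=\min_{i\ne *}\Delta_i$. The difficulty of $\nu$ is measured by

$$H(\nu)=\sum_{i=1}^n h_i,\qquad h_i=\max(\Delta_i,\epsilon)^{-2}.$$

This is within a factor of 4 of the measure in [13]. A sequential algorithm can use $\widetilde O(H(\nu))$ pulls, while a one-round algorithm needs order $n\epsilon^{-2}$ or more even on easy models. The main theorem of [13] interpolates between these cases. With probability $1-\delta$, their Elastic Batch Racing (EBR) algorithm is correct and uses

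$$O\big(\epsilon^{-2/T}\log(nT/\delta)\big)\,H(\nu) \tag{1}$$

pulls. They left open the corresponding lower bound for general $n$ and $T$.

**Our contributions.** ***(i)*** Section 2 defines a quantity $\kappa(n,T,\epsilon,\delta)$, and Section 3 gives an algorithm that replaces (1) by $O(\kappa)H(\nu)$. This is never worse in order, and can be better by an unbounded factor. ***(ii)*** Section 4 shows that every algorithm needs ratio $\Omega(\kappa)$ when $\delta\le(10T)^{-2}$. This settles the open problem with no logarithmic or $T$-dependent gap. ***(iii)*** For the expected cost we give a second algorithm and a matching lower bound. Here the factor $\log(1/\delta)$ that multiplies $\epsilon^{-2/T}$ in (1) drops to $\log^{2/T}(1/\delta)$.

### 1.1 Related work

Elimination along a geometric sequence of accuracies appears in Hillel et al. [5] as well as in [13]. For a single known gap, or in the worst case over models, the trade-off between rounds and samples involves iterated logarithms of $n$. This was developed by Goyal and Saks [4], Agarwal et al. [1], Cohen-Addad et al. [2] and Jin et al. [6]. Our recursion describes how these two effects interact.

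Other work asks how many rounds a nearly sample-optimal algorithm needs. Jin et al. [6] use $O(\log^*n\,\log(1/\Delta_*))$ rounds, and Jin, Zhang and Zhou [8] obtain instance-dependent round counts. Lower bounds are due to Tao, Zhang and Zhou [12] and to Tuynman and Degenne [14]. For vanishing error probability, Lorden [11] showed that three-stage tests are asymptotically efficient and two-stage tests are not. Jin et al. [7] attain asymptotic optimality in BAI with three rounds in expectation.

Several of our ingredients come from this literature:

- Keeping a top quantile of the arms is the method of [3, 1, 6].
- Eliminating arms against an estimate of the best mean is the method of Karnin et al. [9], batched in [6].
- The pattern of estimating, verifying and then falling back on a large sample is from [11, 7].
- Our lower bound uses the hidden-arm models of [4, 1] and an induction over rounds in the spirit of [12, 13, 14].

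## 2 Problem setup

There are $n\ge2$ arms with 1-sub-Gaussian rewards and means in $[0,1]$. Let $\epsilon,\delta\in(0,1)$. Arm $i$ is $\epsilon$-optimal if $\mu_i>\mu_*-\epsilon$. In round $t\le T$ an algorithm pulls arm $i$ a finite number $N_{i,t}$ of times. These numbers are $\mathcal F_{t-1}$-measurable, where $\mathcal F_t$ is generated by the algorithm's internal randomness and the first $t$ rounds. The output $\hat I$ is $\mathcal F_T$-measurable. Write $\widetilde N_{i,t}=\sum_{r\le t}N_{i,r}$ and $\widetilde N_t=\sum_i\widetilde N_{i,t}$. Logarithms are natural.

An algorithm is $(\epsilon,\delta)$-PAC if, on every model, $\hat I$ is $\epsilon$-optimal with probability at least $1-\delta$. We study two minimax ratios.

- $R^{\rm hp}$ is the infimum of those $R$ for which some algorithm, on every $\nu$ and with probability at least $1-\delta$, returns an $\epsilon$-optimal arm and has $\widetilde N_T\le RH(\nu)$. This is the criterion in (1).
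- $R^{\rm ex}$ is the infimum of $\sup_\nu\mathbb E_\nu[\widetilde N_T]/H(\nu)$ over $(\epsilon,\delta)$-PAC algorithms.

**Challenges.** Suppose that all arms look alike so far. One of them might still lead by $x^{-1/2}$, in which case $H(\nu)\le nx$. Until this is ruled out, an algorithm with ratio $K$ cannot spend more than $Knx$ pulls.

Spending $ux$ pulls per arm confines such a hidden arm to a fraction of about $e^{-u}$ of the arms. This is reliable only if $u\gtrsim\log(1/\delta)$. The next round can concentrate its budget on that fraction, and the question is settled when $u$ reaches $\log n$. Settling one scale raises the budget for all finer scales, including those already under way. The following definition records this process.

**Definition 1 (the deadline recursion).** Let $L=\log(10T/\delta)$ and $\mathcal X=\{1,4,16,\dots\}$. Given $K>0$, set $s_0=1$ and $u_0\equiv0$. For $t\ge1$ and $x\in\mathcal X$, set

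$$a_t(x)=\frac{Ks_{t-1}}{x},\qquad u_t(x)=a_t(x)\,e^{u_{t-1}(x)}\,\mathbf 1\{a_t(x)\ge L\},$$

$$s_t=\max\big(\{1\}\cup\{x\in\mathcal X:u_t(x)\ge\log n\}\big).$$

Define $\kappa=\kappa(n,T,\epsilon,\delta)=\inf\{K:s_T\ge\epsilon^{-2}\}$.

**Summary of results.**

1. $R^{\rm hp}=\Theta(\kappa)$ for $\delta\le(10T)^{-2}$ (Theorems 1 and 4). Corollaries 2 and 5 give closed forms in terms of $\ell_0=n$ and $\ell_j=\max(L,\log\ell_{j-1})$. The ratio in (1) has order $\epsilon^{-2/T}\ell_1$.
2. For $T\ge2$, put
$$J=\log(4n/\delta),\qquad \rho=J+\big(J^2(\log n)^{T-2}\epsilon^{-2}\big)^{1/T}.$$
Then $R^{\rm ex}=\Theta_T(\rho)$ for $\delta\le(10T)^{-2}$, $\epsilon\le1/2$ and $\rho\ge\log^2n$ (Theorems 3 and 6).

Constants in $O$, $\Omega$ and $\Theta$ are absolute unless they carry the subscript $T$.

## 3 Algorithms and upper bounds

Our first algorithm, Pipelined Batch Racing (PBR), runs overlapping searches for a good arm at several accuracies. Compute Definition 1 with $K=2\kappa$. Let $X$ be the least element of $\mathcal X$ with $X\ge\epsilon^{-2}$. List the distinct values of $\min(s_t,X)$, $0\le t\le T$, as

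$$1=x_0<x_1<\dots<x_m=X,$$

and put $\alpha_j=x_j^{-1/2}$. Search $j\ge1$ opens in the first round $b_j$ with $u_{b_j}(x_j)>0$. It closes in the first round $e_j$ with $u_{e_j}(x_j)\ge\log n$. Thus $b_j\le e_j$ and $0=:e_0<e_1<\dots<e_m\le T$.

> **Algorithm 1 (PBR).** Start with $S=[n]$. For $t=1,\dots,e_m$:
>
> 1. *Open.* For each $j$ with $b_j=t$, set $C_j=S$.
> 2. *Sample.* For each $j$ with $b_j\le t<e_j$ and $|C_j|\ge2$, pull every arm of $C_j$ exactly $\lceil768Ks_{t-1}e^{3u_{t-1}(x_j)}\rceil$ times. The searches opened in this round request identical pulls and share them. All other samples in the algorithm are drawn separately.
> 3. *Close.* If $t=e_j$ for some $j$, pull every arm of $C_j$ exactly $\lceil32x_j(L+\log|C_j|)\rceil$ times, and let $\tau_j$ be the largest empirical mean. If $j=m$, return an arm attaining it. Otherwise, also pull each $i\in S$ exactly $\lceil4x_jL\rceil$ times, and delete $i$ from $S$ if the resulting mean $Y_{ij}$ is below $\tau_j-2\alpha_j$.
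> 4. *Screen.* For each $j$ with $b_j\le t<e_j$, replace $C_j$ by $C_j\cap S$. If at least two arms remain, keep the $\lceil e^{-4u_t(x_j)}|C_j|\rceil$ arms with the largest means from step 2.
> 5. If $|S|\le1$ or step 4 emptied some $C_j$, return an arm of $S$ (any arm if $S$ is empty).

All pulls in steps 2 and 3 are determined at the start of the round, so PBR meets the deadline.

**Theorem 1.** *For all $n,T,\epsilon,\delta$ and every $\nu$, with probability at least $1-\delta$, PBR returns an $\epsilon$-optimal arm and uses $O(\kappa)H(\nu)$ pulls.*

**Corollary 2.** *The ratio in Theorem 1 satisfies the following bounds.*

*(a) For any positive integers with $j_1+\dots+j_k\le T$,*
$$\kappa\le4\big(\epsilon^{-2}\ell_{j_1}\cdots\ell_{j_k}\big)^{1/k}.$$

*(b) If $T\ge2$ and $\theta:=(\epsilon^{2/T}\ell_1/L)^{1/3}\ge1$, then $\kappa\le4\epsilon^{-2/T}\ell_1/\theta$.*

For the expected cost, we postpone every irreversible decision to the last two rounds. The earlier rounds only estimate the gaps.

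> **Algorithm 2.** Put $K=512(\rho+\log(T/\epsilon^2))$, $g=K/(56\log n)$ and $q_{i,0}=1$.
>
> 1. For $t=1,\dots,T-1$, pull each arm $i$ exactly $N_{i,t}=\lceil K/q_{i,t-1}^2\rceil$ times. Let $\hat\mu_{i,t}$ be the mean of these new samples, and set
> $$\hat\Delta_{i,t}=\Big|\hat\mu_{i,t}-\max_{j\ne i}\hat\mu_{j,t}\Big|,\qquad q_{i,t}=\max\big(g^{-t/2},\epsilon,\hat\Delta_{i,t}\big).$$
> 2. Put $r_i=\sqrt{2J/N_{i,T-1}}$ and $S=\{i:\hat\mu_{i,T-1}+r_i\ge\max_j(\hat\mu_{j,T-1}-r_j)\}$.
> 3. If $|S|=1$, return its arm. Otherwise draw $\lceil8J\epsilon^{-2}\rceil$ new samples from each arm of $S$, and return the empirically best one.

**Theorem 3.** *For $T\ge2$, Algorithm 2 is $(\epsilon,\delta)$-PAC, and on every $\nu$,*
$$\mathbb E_\nu[\widetilde N_T]=O\big(T(\rho+\log(T/\epsilon^2))\big)H(\nu)=O(T^2\rho)H(\nu).$$

**Comparison to prior work.** Taking $k=T$ in Corollary 2(a) recovers (1). Taking $k=1$ gives the ratio $\epsilon^{-2}\ell_T$, of the type that follows from the worst-case bounds in [1, 6]. Intermediate choices can beat both, as the example after Corollary 5 shows. For two arms, [13] proves that algorithms with prescribed batch sizes, including EBR, have expected ratio $\Omega(\epsilon^{-2/T}\log(1/\delta))$. Theorem 3 shows that this bound fails for unrestricted algorithms when $T\ge3$.

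**Proof sketch for Theorems 1 and 3.** In PBR, the accuracy lost in successive screening steps is summable, so search $j$ estimates $\mu_*$ within $\alpha_j$. The candidate sets shrink faster than their sample sizes grow. As a result, all the work between rounds $e_k$ and $e_{k+1}$ costs $O(Kx_k|S|)$, however many searches and rounds it involves. These costs sum to $O(KH(\nu))$.

In Algorithm 2, the mean square resolution of the gap estimates improves by a factor of order $K/\log n$ per round. Confidence $\delta$ is paid for only in the last two rounds, which gives the factor $J^2$. Full proofs are in Appendix A.

## 4 Lower bounds

The lower bounds use Gaussian arms of unit variance, and allow arbitrary randomization and batch sizes.

**Theorem 4.** *Let $\delta\le(10T)^{-2}$. Suppose that, on every unit-variance Gaussian model, a $T$-round algorithm errs with probability at most $\delta$ and satisfies $\mathbb P_\nu(\widetilde N_T>RH(\nu))\le\delta$. Then $R\ge2^{-18}\kappa$. Consequently $R^{\rm hp}=\Theta(\kappa)$.*

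**Corollary 5.** *Let $\delta\le(10T)^{-2}$.*

*(a) For all $n$, $T$ and $\epsilon$,*
$$\kappa\ge\tfrac18\,\epsilon^{-2/T}\min\big(\ell_1,\epsilon^{-2/T}L\big).$$
*In particular, $R^{\rm hp}=\Omega(\epsilon^{-2/T}\log(1/\delta))$.*

*(b) If $j\ge2$ divides $T$, $\epsilon^{-2/T}\ge\ell_j/L$ and $\epsilon^{-2j/T}\ell_j\le\sqrt{\ell_{j-1}}$, then $R^{\rm hp}=\Theta(\epsilon^{-2j/T}\ell_j)$.*

By Corollaries 2(b) and 5(a), for $T\ge2$ the ratio in (1) has optimal order if and only if $\log n=O(\epsilon^{-2/T}L)$. For an example outside this range, fix $T=4$ and $\delta\le1/1600$, take $\epsilon=(\log n)^{-1/4}$, and let $n\to\infty$. Part (b) with $j=2$ gives

$$R^{\rm hp}=\Theta\big((\log n)^{1/4}\log\log n\big).$$

Here (1) gives $(\log n)^{9/8}$, and the worst-case bounds give at least $(\log n)^{1/2}$.

**Remark.** Theorem 4 needs some relation between $\delta$ and $T$. Take $n=2$ and a race with $T+1$ checkpoints, the $k$-th at $\Theta(L\epsilon^{-2k/(T+1)})$ pulls per arm. Omit one of the first $T$ checkpoints uniformly at random. On any model, the first checkpoint with $\epsilon^{-2k/(T+1)}\ge h_1$ is omitted with probability at most $1/T$. Hence $R^{\rm hp}=O(L\epsilon^{-2/(T+1)})$ when $\delta\ge2/T$.

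**Theorem 6.** *Let $T\ge2$, $\delta\le(10T)^{-2}$, $\epsilon\le1/2$ and $\rho\ge\log^2n$. Then $R^{\rm ex}=\Omega_T(\rho)$, and hence $R^{\rm ex}=\Theta_T(\rho)$.*

The last hypothesis holds whenever $\log n\le\epsilon^{-2/T}$. In particular, for two arms,

$$R^{\rm ex}=\Theta_T\Big(\log(1/\delta)+\big(\log(1/\delta)/\epsilon\big)^{2/T}\Big).$$

**Comparison to prior work.** For unrestricted algorithms, [13] proves the ratio $\Omega(1/\epsilon)$ when $n=T=2$. Even in that case, Theorem 6 gains a factor $\log(1/\delta)$. The bounds of [12, 14] lose a constant factor in the number of rounds, which becomes a loss in the exponent when they are solved for the cost. They also give no factor that grows with $n$.

### 4.1 Proof sketches for Theorems 4 and 6

We run the algorithm on the model in which all means are zero, and compare it with the models in which one arm is raised by about $x^{-1/2}$. The main lemma says that the average likelihood ratio of these alternatives is unlikely to become small while $u_t(x)<\log n$. The algorithm must then obey their cost guarantees on the zero model too. By induction its cost through round $t$ is at most $Rns_{t-1}$. If $s_T<\epsilon^{-2}$, a raised arm is still hidden at the deadline.

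For Theorem 6, we run this induction at a confidence depending only on $T$ to bound the cost of the first $T-1$ rounds. We then show that an arm not yet ruled out at confidence $\delta$ needs $\Omega(\epsilon^{-2}\log(1/\delta))$ pulls in the last round. Full proofs are in Appendix B.

## 5 Conclusion

Under the criterion of [13], the price of a deadline is $\Theta(\kappa)$ whenever $\delta\le(10T)^{-2}$. The improvement over EBR in that criterion occurs when there are very many arms, while the improvement in expected cost already occurs with two. We have not optimized the constants. Three questions remain open: the optimal ratio for larger $\delta$, the expected cost when $\rho<\log^2n$, and the exact dependence on $T$ in Theorems 3 and 6.

## A Proofs of Theorem 1, Corollary 2 and Theorem 3

We write $H=H(\nu)$ and note that $H\ge n$. We repeatedly use the sub-Gaussian tail bound: the mean of $N$ fresh samples deviates by at least $z$ in a given direction with probability at most $e^{-Nz^2/2}$.

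### A.1 Preliminary lemmas

Definition 1 makes sense for every real $n>1$. Since $s_T>1$ forces $K\ge4L$, we have $\kappa\ge4L$.

**Lemma 7.**

*(i) The quantities $s_t$, $a_t(x)$ and $u_t(x)$ are nondecreasing in $t$ and $K$, and nonincreasing in $n$. Also $u_t(x)\ge4u_t(4x)$.*

*(ii) If $u_t(x)>0$, then $u_t(x)\ge Le^{u_{t-1}(x)}\ge L+2u_{t-1}(x)$.*

*(iii) If $s_T\le\epsilon^{-2}$ for a given $K$, then $\kappa\ge K/4$.*

*Proof.* Part (i) follows by induction on $t$, because $ae^u\mathbf 1\{a\ge L\}$ is nondecreasing in $a$ and $u$, and $a_t(x)=4a_t(4x)$. Part (ii) follows from $L>2$.

For (iii), part (i) shows that $a_t(4x)$ computed with $K$ is at least $a_t(x)$ computed with $K/4$. The same then holds for $u_t$. So either $s_T(K/4)=1$ or $s_T(K/4)\le s_T(K)/4$. In both cases $s_T(K/4)<\epsilon^{-2}$. ∎

The next lemma is the usual quantile elimination argument [3, 1].

**Lemma 8.** *Let $u,\beta>0$. Sample each arm of a fixed nonempty set $C$ at least $48u/\beta^2$ times, and keep the $k=\lceil e^{-4u}|C|\rceil$ empirically best. The largest true mean drops by more than $\beta$ with probability at most $2e^{-2u}$.*

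*Proof.* Such a drop requires that a fixed best arm of $C$ is underestimated by $\beta/2$, or that at least $k$ arms are overestimated by $\beta/2$. Each single deviation has probability at most $e^{-6u}$. By Markov's inequality, the total probability is at most $e^{-6u}(1+|C|/k)\le2e^{-2u}$. ∎

### A.2 Proof of Theorem 1: correctness

For $b_j\le t<e_j$ put $\beta_{j,t}=\frac14\alpha_je^{-u_{t-1}(x_j)}$. Lemma 7(ii) gives $u_{t-1}(x_j)\ge(t-b_j)L$. Since $e^{-L}\le1/10$, we get $\sum_t\beta_{j,t}<\alpha_j/3$.

Let $\mathcal E$ be the event that none of the following ever happens.

1. Screening search $j$ in round $t$ lowers the largest mean in $C_j\cap S$ by more than $\beta_{j,t}$.
2. When search $j$ closes, one of the empirical means defining $\tau_j$ is off by more than $\alpha_j/4$.
3. When search $j<m$ closes, $Y_{ij}<\mu_i-\alpha_j$, where $i$ is $*$ or the best current candidate of another open search. Ties are broken by index.

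For the first item, condition on the past and on the samples of step 3. This fixes $C_j\cap S$ and leaves the samples of step 2 fresh. Their number per arm is at least $48u_t(x_j)/\beta_{j,t}^2$, and $u_t(x_j)\ge L$. Lemma 8 bounds the probability by $2e^{-2L}$ for each pair $(j,t)$.

The second item has probability at most $2e^{-L}$ for each $j$. The third has probability at most $e^{-2L}$ for each of at most $T^2$ pairs $(i,j)$. Therefore

$$\mathbb P(\mathcal E^c)\le3T^2e^{-2L}+2Te^{-L}<\delta/4 .$$

On $\mathcal E$, we claim that $*$ stays in $S$, and that each open $C_j$ contains an arm whose gap from $\mu_*$ is at most the sum of the $\beta_{j,t}$ incurred so far. We argue by induction on the rounds. A search starts with $C_j=S\ni *$. When search $j$ closes, the induction hypothesis and item 2 give

$$\mu_*-\alpha_j\le\tau_j\le\mu_*+\alpha_j/4 . \tag{2}$$

All other open searches have index greater than $j$. So every arm $i$ in item 3 has mean at least $\mu_*-\alpha_j/3$, and

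$$Y_{ij}\ge\mu_*-4\alpha_j/3>\tau_j-2\alpha_j.$$

These arms are not deleted, and item 1 completes the induction.

If PBR stops in step 5 on $\mathcal E$, it therefore returns $*$. Otherwise it returns an arm of mean at least $\mu_*-\alpha_m/3-\alpha_m/2>\mu_*-\epsilon$.

### A.3 Proof of Theorem 1: cost

For $0\le k<m$, call the rounds $e_k<t\le e_{k+1}$ *epoch $k$*. In these rounds $s_{t-1}=x_k$, and the set $S$ at the start of the round is a fixed set $S_k$. Since $a_t(\cdot)$ is constant within an epoch, searches open only in the first round $t_0=e_k+1$ of an epoch.

**Part 1: epoch $k$ costs $O(B)$, where $B=Kx_k|S_k|$.** Rounding up at most doubles each sample size. If search $j$ has $|C_j|\ge2$ when it is sampled in round $t$, then

$$|C_j|\le2e^{-4u_{t-1}(x_j)}|S_k| . \tag{3}$$

This is trivial for $t=b_j$. For $t>b_j$ it follows from step 4, because $\lceil z\rceil\ge2$ implies $\lceil z\rceil\le2z$.

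The shared samples of the newly opened searches cost $O(B)$.

In step 3 we have $j=k+1$ and $u_t(x_j)>0$, so $x_jL\le Kx_k$. The means $Y_{ij}$ therefore cost $O(B)$, and so does $\tau_j$ when $|C_j|=1$. When $|C_j|\ge2$, the same bound follows from (3) and

$$x_j(L+\log|C_j|)\le2x_ju_t(x_j)=2Kx_ke^{u_{t-1}(x_j)}.$$

By (3), each remaining pair $(j,t)$ in step 2 costs $O(B)\,e^{-u_{t-1}(x_j)}$, and has $u_{t-1}(x_j)>0$. By Lemma 7, for any $r$ the $p$-th smallest positive value of $u_r(\cdot)$ is at least $pL$. Hence

$$\sum_{x:\,u_r(x)>0}e^{-u_r(x)}\le1/9.$$

This handles $t=t_0$. For $t=t_0+1+d$ with $d\ge0$, every open search has $u_{t_0}(x_j)>0$ and $u_{t-1}(x_j)\ge u_{t_0}(x_j)+dL$. That round thus costs $O(B)e^{-dL}$. Summing over $d$ proves Part 1.

**Part 2: summing over epochs.** Define

$$V=\sum_{1\le j<m}\ \sum_{i\ne *:\ \Delta_i\ge6\alpha_j}x_j\,\mathbf 1\{Y_{ij}\text{ is drawn and }Y_{ij}-\mu_i\ge\Delta_i/2\}.$$

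For $j<m$ we have $\alpha_j>\epsilon$, so the arms in this sum have $h_i=\Delta_i^{-2}$. With $y=x_j\Delta_i^2\ge36$, a term has expectation at most $h_i\,ye^{-Ly/2}\le h_ie^{-L}$. Thus $\mathbb EV\le Te^{-L}H$, and $\mathbb P(V>H)\le\delta/10$.

Work on $\mathcal E\cap\{V\le H\}$, which has probability at least $1-\delta$. Let $i\in S_k\setminus\{*\}$.

- If $\Delta_i\ge6\alpha_k$, then $k\ge1$, and (2) gives $Y_{ik}-\mu_i\ge\Delta_i-3\alpha_k\ge\Delta_i/2$. So the pair $(i,k)$ is counted in $V$.
- If $\Delta_i<6\alpha_k$, then $x_k<36h_i$, using also $x_k<\epsilon^{-2}$. For a given $i$, these distinct powers of 4 sum to at most $48h_i$.

An epoch is run only if $|S_k|\ge2$. Summing over the epochs that are run,

$$\sum_kx_k|S_k|\le2\sum_kx_k|S_k\setminus\{*\}|\le98H .$$

By Part 1, the total cost is $O(KH)$. ∎

### A.4 Proof of Corollary 2

(a) If $x\in\mathcal X$ and $x\le Ks_t/\ell_j$, then $u_{t+1}(x)\ge\ell_j$. Applying Lemma 7(ii) another $j-1$ times gives $u_{t+j}(x)\ge\ell_1\ge\log n$. After rounding down to a power of 4,

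$$s_{t+j}\ge Ks_t/(4\ell_j). \tag{4}$$

If no such $x$ exists, (4) holds because $s_{t+j}\ge1$. Apply (4) successively with $j_1,\dots,j_k$.

(b) Let $g=\epsilon^{-2/T}$ and $K=4g\ell_1/\theta$. By (4), $s_{t+1}\ge gs_t/\theta$. If $x\le Ks_t/(L\theta)$, then $u_{t+1}(x)\ge L\theta$ and $a_{t+2}(x)\ge Lg$. Therefore

$$u_{t+2}(x)\ge Lge^{L\theta}\ge Lg\theta^3=\ell_1.$$

It follows that $s_{t+2}\ge Ks_t/(4L\theta)=g^2\theta s_t$. Split the $T$ rounds into at least one pair and at most one single round. This gives $s_T\ge g^T=\epsilon^{-2}$. ∎

### A.5 Proof of Theorem 3

Put $d_i=\max(\Delta_i,\epsilon)$.

**Lemma 9.** *If $|\hat\mu_j-\mu_j|\le d_j/8+\beta$ for all $j$, then the empirical gaps satisfy $|\hat\Delta_i-\Delta_i|\le d_i/4+2\beta$ for all $i$.*

*Proof.* Let $M_i=\max_{j\ne i}\mu_j$, so that $\Delta_i=|\mu_i-M_i|$. For every $j\ne i$ we have $d_j\le d_i+(M_i-\mu_j)$. Indeed, $d_j\le d_i$ if $j=*$; $\Delta_j=\Delta_i+M_i-\mu_j$ if $i=*$; and $\Delta_j=M_i-\mu_j$ otherwise.

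Hence $\hat\mu_j\le M_i+d_i/8+\beta$ for all $j\ne i$, while an arm $j \ne i$ attaining $M_i$ has $\hat\mu_j\ge M_i-d_i/8-\beta$. Adding the error in $\hat\mu_i$ proves the claim. ∎

**Correctness.** With probability at least $1-2ne^{-J}=1-\delta/2$, we have $|\hat\mu_{i,T-1}-\mu_i|\le r_i$ for all $i$, and then $*\in S$. With conditional probability at least $1-\delta/2$, all errors in round $T$ are below $\epsilon/2$. On these two events the output is $\epsilon$-optimal.

**The first $T-1$ rounds.** Let $Z_t=\max_iN_{i,t}(\hat\mu_{i,t}-\mu_i)^2$. Then $\mathbb P(Z_t>z\mid\mathcal F_{t-1})\le2ne^{-z/2}$, so

$$\mathbb E[Z_t\mid\mathcal F_{t-1}]\le2\log(2n)+2\le7\log n.$$

Let $\mathcal E'=\{Z_t\le K/256\text{ for all }t<T\}$. We have $\mathbb P(\mathcal E'^c)\le2nTe^{-K/512}\le\epsilon^2$. The cost is always $O(TKn\epsilon^{-2})$, so $\mathcal E'^c$ contributes $O(TKH)$ to its expectation.

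Define $y_0=1$ and $y_t=\max\big(g^{-t/2},\,2y_{t-1}\sqrt{Z_t/K}\big)$. By the choice of $g$,

$$g^t\,\mathbb Ey_t^2\le1+\tfrac12g^{t-1}\,\mathbb Ey_{t-1}^2,\qquad\text{so}\qquad \mathbb Ey_t^2\le2g^{-t}. \tag{5}$$

On $\mathcal E'$ we claim that $q_{i,t}\le2d_i+y_t$ for all $i$ and $t$. This is clear for $t=0$. If it holds for $t-1$, then

$$|\hat\mu_{i,t}-\mu_i|\le q_{i,t-1}\sqrt{Z_t/K}\le d_i/8+y_{t-1}\sqrt{Z_t/K}.$$

Lemma 9 gives $|\hat\Delta_{i,t}-\Delta_i|\le d_i/4+y_t$, which proves the claim for $t$.

The last inequality also gives $q_{i,t}\ge3d_i/4-y_t$. If $y_t\le d_i/4$, then $q_{i,t}^{-2}\le4h_i$. Otherwise $q_{i,t}^{-2}\le g^t\le16g^ty_t^2h_i$. By (5), $\mathbb E[q_{i,t}^{-2}\mathbf 1_{\mathcal E'}]\le36h_i$, and this is also true for $t=0$. So each of the first $T-1$ rounds contributes $O(KH)$ on $\mathcal E'$.

**The last round.** Let $\xi=(\sqrt{Z_{T-1}}+\sqrt{2J})\,y_{T-2}/\sqrt K$. By (5), $\mathbb E\xi^2\le36J/(Kg^{T-2})$. Since $K\ge512J$, on $\mathcal E'$ every arm satisfies

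$$|\hat\mu_{i,T-1}-\mu_i|+r_i\le d_i/4+\xi.$$

An arm $i\in S\setminus\{*\}$ therefore has $\Delta_i\le d_i/2+2\xi$, so either $d_i=\epsilon$ or $d_i\le4\xi$. In both cases $\epsilon^{-2}\le h_i(1+16\xi^2\epsilon^{-2})$.

The last round is run only if $|S|\le2|S\setminus\{*\}|$. Its contribution on $\mathcal E'$ is thus

$$O\Big(J+\frac{J^2\epsilon^{-2}}{Kg^{T-2}}\Big)H=O(KH),$$

because $J^2\epsilon^{-2}\le\rho^T/(\log n)^{T-2}\le K^2g^{T-2}$.

The total is $O(TKH)$. Finally, $\log(\epsilon^{-2})\le T\epsilon^{-2/T}=O(T\rho)$, so $K=O(T\rho)$. ∎

## B Proofs of Theorem 4, Corollary 5 and Theorem 6

All arms are now Gaussian with variance one. We regard the rewards of each arm as an infinite sequence drawn in advance. For a standard Gaussian random walk $W_k$, we use the maximal inequality

$$\mathbb P\Big(\max_{k\le N}W_k>z\Big)\le e^{-z^2/(2N)}. \tag{6}$$

Under $\mathbb P_0$ all means are zero. Under $\mathbb P_i^\Delta$, arm $i$ has mean $\Delta\in(0,1]$ and the others have mean zero. This model has $H\le n\Delta^{-2}$. If $W_{i,k}$ is the sum of the first $k$ rewards of arm $i$, the density of $\mathbb P_i^\Delta$ with respect to $\mathbb P_0$ on $\mathcal F_t$ is

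$$\Lambda_{i,t}=\exp\big(\Delta W_{i,\widetilde N_{i,t}}-\Delta^2\widetilde N_{i,t}/2\big).$$

Put

$$\Phi_t^\Delta=\frac1n\Big(\sum_i\Lambda_{i,t}-\max_i\Lambda_{i,t}\Big),\qquad c=2^{-16},\qquad\gamma=\tfrac14e^{-L/8},\qquad p=20e^{-3L/4}.$$

### B.1 A raised arm stays hidden

**Lemma 10.** *Assume $L\ge\log1000$, and compute Definition 1 with any $K$. Suppose that $u_t(x)<\log n$. Let $G$ be the event that $\Delta^2\widetilde N_r\le cn\,a_r(x)$ for all $1\le r\le t$. Then, for every algorithm,*
$$\mathbb P_0\big(G\cap\{\Phi_t^\Delta<\gamma\}\big)\le p.$$

*Proof.* Write $a_r=a_r(x)$ and $u_r=u_r(x)$. Let $b$ be the first $r\le t$ with $a_r\ge L$, and let $b=t+1$ if there is none.

**Part 1: the rounds before $b$.** Call arm $i$ *unlucky* if $\Delta W_{i,k}<-L/16$ for some $k\le8cL/\Delta^2$. By (6), this has probability at most $e^{-L/(4096c)}\le e^{-2L}$. So, except with probability $8e^{-2L}$, at most $n/8$ arms are unlucky.

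On $G$, at most $n/8$ arms have $\Delta^2\widetilde N_{i,b-1}>8cL$. An arm in neither group has $\log\Lambda_{i,b-1}\ge-L/16-4cL\ge-L/8$. Hence, on $G$ and outside the exceptional event, the weights

$$w_{i,b-1}=\mathbf 1\{\Lambda_{i,b-1}\ge e^{-L/8}\}$$

have average at least $3/4$. If $b=t+1$, this gives $\Phi_t^\Delta\ge e^{-L/8}(3/4-1/n)\ge\gamma$, and we are done.

**Part 2: truncated likelihood ratios.** For $b\le r\le t$, put $\lambda=2^{-12}$, $v_{i,r}=\Delta^2N_{i,r}$ and $Q_{i,r}=\Lambda_{i,r}/\Lambda_{i,r-1}$. Define

$$w_{i,r}=w_{i,r-1}\,Q_{i,r}\,\mathbf 1\{v_{i,r}\le\lambda u_r\}\,\mathbf 1\{Q_{i,r}\le e^{u_r/16}\},\qquad\bar w_r=\frac1n\sum_iw_{i,r}.$$

Lemma 7(ii) gives $u_b+\dots+u_r\le2u_r$. So, for $b-1\le r\le t$,

$$\Lambda_{i,r}\ge e^{-L/8}w_{i,r},\qquad0\le w_{i,r}\le e^{u_r/8}. \tag{7}$$

We bound the effect of each indicator. On $G$, the number of arms with $v_{i,r}>\lambda u_r$ is at most

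$$\frac{cna_r}{\lambda u_r}=\frac n{16}e^{-u_{r-1}}.$$

By (7), these arms contribute at most $e^{-7u_{r-1}/8}/16$ to $\bar w_{r-1}$.

For any other arm, write $v=v_{i,r}\le\lambda u_r$. Changing measure to the raised mean gives

$$\mathbb E_0\big[Q_{i,r}\mathbf 1\{Q_{i,r}>e^{u_r/16}\}\mid\mathcal F_{r-1}\big]=\mathbb P\big(\mathcal N(v/2,v)>u_r/16\big)\le e^{-(u_r/32)^2/(2\lambda u_r)}=e^{-2u_r}.$$

Since $Q_{i,r}$ has conditional mean one, on $G$ we obtain

$$\mathbb E_0[\bar w_r\mid\mathcal F_{r-1}]\ge\min(\bar w_{r-1},1)-e^{-2u_r}-\tfrac1{16}e^{-7u_{r-1}/8}. \tag{8}$$

**Part 3: concentration.** Given $\mathcal F_{r-1}$, the $w_{i,r}$ are independent. By (7) and $u_r<\log n$,

$$\operatorname{Var}_0(\bar w_r\mid\mathcal F_{r-1})\le\frac{e^{u_r/4}}{4n}\le\tfrac14e^{-3u_r/4}.$$

By Chebyshev's inequality, $\bar w_r$ falls more than $2^{-(r-b)}/8$ below its conditional mean with probability at most $16\cdot4^{r-b}e^{-3u_r/4}$. Since $u_r\ge(r-b+1)L$ and $e^L\ge1000$, these probabilities and the one from Part 1 sum to at most $p$.

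On $G$ and outside these events, iterating (8) gives

$$\bar w_t\ge\frac34-\frac14-\sum_{k\ge1}e^{-2kL}-\frac1{16}\sum_{k\ge0}e^{-7kL/8}>0.4 .$$

A single arm contributes at most $e^{u_t/8}/n\le e^{-7L/8}<0.01$ to $\bar w_t$. By (7), $\Phi_t^\Delta\ge\gamma$. ∎

### B.2 Proof of Theorem 4

For $\delta\le(10T)^{-2}$ we have $e^L\ge(10T)^3$, and

$$p\le20(10T)^{-9/4}\le\frac1{8T},\qquad\frac\delta\gamma=4\delta^{7/8}(10T)^{1/8}\le4(10T)^{-13/8}\le\frac1{10T}. \tag{9}$$

**Lemma 11.** *Under the hypotheses of Theorem 4, compute Definition 1 with any $K\ge2^{18}R$. Let*
$$G_t=\{\widetilde N_r\le Rns_{r-1}\text{ for all }1\le r\le t\}.$$
*Then, for every $0\le t\le T$ and $0<\Delta\le s_t^{-1/2}$,*
$$\mathbb P_0\big(G_T\cap\{\Phi_t^\Delta\ge\gamma\}\big)\ge1/2 .$$

*Proof.* Take $x=4s_t$, so that $u_t(x)<\log n$. On $G_t$, for $r\le t$,

$$\Delta^2\widetilde N_r\le4Rns_{r-1}/x\le cn\,a_r(x).$$

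Lemma 10 therefore gives

$$\mathbb P_0\big(G_t\cap\{\Phi_t^\Delta<\gamma\}\big)\le p. \tag{10}$$

For $t<T$, let $E=G_t\setminus G_{t+1}$. This event lies in $\mathcal F_t$, because the size of round $t+1$ is chosen by then. Take $\Delta=s_t^{-1/2}$. On $E$ the cost exceeds $Rns_t$, so $\mathbb P_i^\Delta(E)\le\delta$ for every $i$. Averaging over $i$ and using (10),

$$\delta\ge\mathbb E_0[\mathbf 1_E\Phi_t^\Delta]\ge\gamma\big(\mathbb P_0(E)-p\big).$$

Summing over $t$ and using (9), we get $\mathbb P_0(G_T^c)\le T(p+\delta/\gamma)<1/4$. Together with (10), this proves the lemma. ∎

Now suppose that $K=2^{18}R<\kappa$. Then $\Delta=s_T^{-1/2}>\epsilon$, so $i$ is the only $\epsilon$-optimal arm under $\mathbb P_i^\Delta$. By Lemma 11,

$$\delta\ge\frac1n\sum_i\mathbb P_i^\Delta(\hat I\ne i)=\mathbb E_0\Big[\frac1n\sum_{i\ne\hat I}\Lambda_{i,T}\Big]\ge\mathbb E_0\Phi_T^\Delta\ge\frac\gamma2 .$$

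This contradicts (9). ∎

### B.3 Proof of Corollary 5

**Lemma 12.** *Let $j\ge1$, $g\ge\ell_j/L$ and $K=g^j\ell_j/2$. If $j\ge2$, assume also that $2K\le\sqrt{\ell_{j-1}}$. Then $s_t\le g^t$ for all $t$.*

*Proof.* Note that $g\ge1$ and $\ell_1\ge\ell_2\ge\cdots$. We use induction on $t$. Let $x>g^t$, so that $a_r(x)<Kg^{r-1-t}$ for $1\le r\le t$. Set $u_r(x)=0$ for $r\le0$.

For $1\le r\le t-j$ we have $a_r(x)<\ell_j/(2g)<L$. Hence $u_{t-j}(x)=0$ and $u_{t-j+1}(x)\le\ell_j/2$.

Suppose that $u_{t-i+1}(x)\le\ell_i/2$ for some $1\le i\le j$. Either $\ell_i=\log\ell_{i-1}$, or $\ell_i=L$ and then $u_{t-i+1}(x)=0$. In both cases

$$e^{u_{t-i+1}(x)}\le\sqrt{\ell_{i-1}}.$$

If $i\ge2$, this gives $u_{t-i+2}(x)\le K\sqrt{\ell_{i-1}}\le\ell_{i-1}/2$. Descending to $i=1$ gives $e^{u_t(x)}\le\sqrt n$. Thus $u_t(x)<\log n$ for all $x>g^t$, and $s_t\le g^t$. ∎

Take $g=\epsilon^{-2/T}$. Whenever Lemma 12 applies, Lemma 7(iii) gives $\kappa\ge g^j\ell_j/8$.

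For (a), replace $\log n$ by $\min(\log n,gL)$. This does not increase $\kappa$, and it replaces $\ell_1$ by $\min(\ell_1,gL)$. Lemma 12 then applies with $j=1$.

For (b), Lemma 12 applies directly. Corollary 2(a), with $T/j$ parts equal to $j$, gives $\kappa\le4g^j\ell_j$. Theorems 1 and 4 transfer these bounds to $R^{\rm hp}$. ∎

### B.4 Proof of Theorem 6

Let $D=\log(1/\delta)$. We first show that an unresolved arm is expensive in the last round.

**Lemma 13.** *Let $\epsilon\le\Delta\le1/2$ and $j\ne i$. For any $(\epsilon,\delta)$-PAC algorithm, the event*
$$F=\Big\{\widetilde N_{j,T-1}\le\frac D{256\Delta^2},\ \ N_{j,T}\le\frac D{256\epsilon^2}\Big\}$$
*satisfies $\mathbb P_i^\Delta(F)\le4\delta^{1/3}$.*

*Proof.* Suppose that two models with laws $\mathbb P$ and $\mathbb P'$ differ only in the mean of arm $j$, by $d$. Let $E\in\mathcal F_t$ be an event on which $d^2\widetilde N_{j,t}\le D/32$. Under $\mathbb P$, the log-likelihood ratio is a centered Gaussian walk plus a drift, and on $E$ the drift is at most $D/64$. By (6), the centered walk exceeds $D/4$ within $D/(32d^2)$ steps with probability at most $e^{-D}$. Hence

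$$\mathbb P(E)\le\delta^{-1/3}\mathbb P'(E)+\delta. \tag{11}$$

Obtain $\mathbb P_\pm$ from $\mathbb P_i^\Delta$ by setting $\mu_j=\Delta\pm\epsilon$. Arm $j$ is the only correct answer under $\mathbb P_+$, and is incorrect under $\mathbb P_-$. Apply (11) at time $T$ to $F\cap\{\hat I=j\}$, with $d=2\epsilon$. This gives

$$\mathbb P_+(F)\le\mathbb P_+(\hat I\ne j)+\delta^{-1/3}\mathbb P_-(\hat I=j)+\delta\le3\delta^{2/3}.$$

Since $F\in\mathcal F_{T-1}$, we may also apply (11) at time $T-1$, with $d=\Delta+\epsilon\le2\Delta$. Thus $\mathbb P_i^\Delta(F)\le\delta^{-1/3}\mathbb P_+(F)+\delta\le4\delta^{1/3}$. ∎

Fix an $(\epsilon,\delta)$-PAC algorithm with $\mathbb E_\nu\widetilde N_T\le RH(\nu)$ for all $\nu$. We may assume $R\le\rho$. Below, $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $T$.

**Part 1: $R\gtrsim D$.** Lemma 1 of [10] states that, for two models $\nu,\nu'$ and any event $E$ determined by the run,

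$$\sum_j\mathbb E_\nu[\widetilde N_{j,T}]\,\mathrm{KL}(\nu_j,\nu'_j)\ge\mathrm{kl}\big(\mathbb P_\nu(E),\mathbb P_{\nu'}(E)\big),$$

where $\mathrm{kl}$ is the binary relative entropy. Let $\nu$ have means $(1/2,0,\dots,0)$, so that $H=4n$. For $j\ge2$, let $\nu'$ raise $\mu_j$ to 1, and take $E=\{\hat I=j\}$. Then $\mathbb E_\nu\widetilde N_{j,T}\ge2\,\mathrm{kl}(\delta,1-\delta)\gtrsim D$. Summing over $j$ gives $R\gtrsim D$.

Now put $\eta=(10T)^{-2}$ and $R'=R/\eta$. By Markov's inequality, the hypotheses of Theorem 4 hold with $(\eta,R')$ in place of $(\delta,R)$. For the rest of the proof, $L$, $\gamma$, $\ell_1$ and Definition 1 are computed with $\eta$, while $D$, $J$ and $\rho$ still refer to $\delta$. Thus $L$ and $\gamma$ depend only on $T$, and $\log n\le\ell_1\lesssim\log n$.

Since $J\le3\log n+D$, we can choose $A=A(T)$ so that $J>A\log n$ implies

$$D\ge J/2\qquad\text{and}\qquad4\delta^{1/3}\le\gamma/16. \tag{12}$$

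**Part 2: the case $J\le A\log n$.** Here $\rho\lesssim\epsilon^{-2/T}\log n$. The assumption $\rho\ge\log^2n$ then gives $\epsilon^{-2/T}\gtrsim\log n$. By Theorem 4 and Corollary 5(a), $R\gtrsim\epsilon^{-2/T}\log n\gtrsim\rho$.

**Part 3: the case $J>A\log n$.** Since $R\le\rho$ and $\log^2n\le\rho$, we can choose $K\lesssim\rho$ with $K\ge2^{18}R'$ and $2K\ge\ell_1^2/L$. Lemma 12 with $j=1$ and $g=2K/\ell_1$ gives

$$s_{T-2}\lesssim(\rho/\log n)^{T-2}. \tag{13}$$

Put $x=s_{T-2}\max(4,\,1024R'/D)$. By Part 1, $x\lesssim s_{T-2}R/D$. We claim that

$$Rx\gtrsim D\epsilon^{-2}. \tag{14}$$

If $x>\epsilon^{-2}$, this follows from Part 1. Otherwise let $\Delta=x^{-1/2}\in[\epsilon,1/2]$. Since $G_{T-1}\in\mathcal F_{T-2}$ and $\Delta\le s_{T-2}^{-1/2}$, Lemma 11 gives

$$\frac1n\sum_i\mathbb P_i^\Delta(G_{T-1})\ge\mathbb E_0\big[\mathbf 1_{G_{T-1}}\Phi_{T-2}^\Delta\big]\ge\gamma/2 .$$

Fix $i$ with $\mathbb P_i^\Delta(G_{T-1})\ge\gamma/2$. On $G_{T-1}$ we have $\widetilde N_{T-1}\le R'ns_{T-2}\le nDx/1024$. So at least $3n/4-1\ge n/4$ arms $j\ne i$ have $\widetilde N_{j,T-1}\le Dx/256$.

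By Lemma 13 and (12), the expected number of arms with $N_{j,T}>D/(256\epsilon^2)$ under $\mathbb P_i^\Delta$ is at least

$$n\gamma/8-4n\delta^{1/3}\ge n\gamma/16.$$

The expected cost on this model is at most $Rnx$, which proves (14).

From (14) and the bound on $x$, we get $R^2s_{T-2}\gtrsim D^2\epsilon^{-2}$. By (12) and (13),

$$R^2\rho^{T-2}\gtrsim J^2(\log n)^{T-2}\epsilon^{-2}=(\rho-J)^T .$$

If $J\le\rho/2$, this gives $R\gtrsim\rho$. Otherwise Part 1 and (12) give $R\gtrsim J\gtrsim\rho$. ∎
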